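# Without a Variance Bound, the Batch Size of Stochastic Gradient Descent with Momentum Must Grow Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) finds stationary points with a constant learning rate when the batch size increases and the gradient variance is uniformly bounded. We ask how fast the batch size must increase if the losses are only nonnegative and $L$-smooth. The answer is linear growth, and its slope matters. Let $\eta<2/L$ be the learning rate, $\beta$ the momentum weight, and $b_t\sim ct$ the batch size. For $\beta=0$, the critical slope is exactly $\kappa=\eta^2L^2/2$. Below it the method can fail, and above it the worst-case gradient norm after $T$ steps is $T^{-(1-\kappa/c)/2+o(1)}$. For every $\beta$, we locate the critical slope within a factor of two, and we show that it is asymptotic to $(1-\beta)\eta L$ as $\beta\to1$. We also construct one problem, with two losses and two parameters, on which every nondecreasing sublinear schedule makes the expected gradient norm diverge from a suitable initial point.

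**Keywords:** increasing batch size; lower bound; nonconvex optimization; stochastic gradient descent with momentum; unbounded variance

## 1 Introduction

Mini-batch SGDM is a standard optimizer for an empirical loss $f=\frac1n\sum_i f_i$. When its learning rate and momentum weight are held constant, the batch size $b_t$ controls the noise. Kamo and Iiduka (2025) proved that an exponentially growing batch size gives $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|=O(1/\sqrt T)$ for nonconvex losses.

Their losses are smooth and nonnegative, and their stochastic gradients have uniformly bounded variance. The last condition generally fails even for least squares. The first two already bound the mini-batch variance by $2Lf(\theta_t)/b_t$. This bound permits feedback, since noise can raise the loss and a higher loss allows more noise. We therefore ask:

> How fast must the batch size increase to outrun this feedback, and does momentum change the answer?

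The closest earlier result is due to Khaled and Richtárik (2023). Their bound for SGD with batch size $b$ contains the factor $(1+\eta^2L^2/b)^T$. Applied with $b_t\sim ct$, their argument gives convergence for $c>\eta^2L^2$. We know of no earlier result showing that linear growth is necessary. Table 1 summarizes the comparison.

**Table 1.** Bounds on $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|$ with a constant learning rate. The constants $\kappa_\pm$ are defined in Section 2.2. Row (1) is from Kamo and Iiduka (2025). Row (2) follows from the argument of Khaled and Richtárik (2023).

| Optimizer | Variance bound | Batch size | Result |
|---|---|---|---|
| (1) SGDM | Yes | Exponential | $O(T^{-1/2})$ |
| (2) SGD | No | Slope $c>\eta^2L^2$ | $\le T^{-(1-\eta^2L^2/c)/2+o(1)}$ |
| **SGDM [Theorem 3.1]** | No | Exponential | $O(T^{-1/2})$ |
| **SGDM [Theorem 3.1]** | No | Slope $c>\kappa_+$ | $\le T^{-(1-\kappa_+/c)/2+o(1)}$ |
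| **SGDM [Theorem 3.2]** | No | Slope $c\ge\kappa_-$ | Worst case $\ge T^{-(1-\kappa_-/c)/2-o(1)}$ |
| **SGDM [Theorem 3.2]** | No | Slope $c<\kappa_-$ | Worst case $\Omega(1)$ |

### 1.1 Contribution

1. We prove an upper bound for arbitrary schedules above a small minimum batch size, for all $\beta\in[0,1)$ and $\eta<2/L$, with no variance assumption (Theorem 3.1). For SGD, it halves the slope required by the earlier argument.

2. We prove a lower bound with the same form (Theorem 3.2). For SGD, the two bounds give the exact critical slope and the exact convergence exponent. With momentum, they give the order $\eta L\min\{\eta L,1-\beta\}$ of the critical slope, and its exact leading constant both as $\eta\to0$ and as $\beta\to1$.

3. We show that linear growth is necessary even on one fixed coercive problem in the plane (Theorem 3.3).

## 2 Mini-batch SGDM for Empirical Risk Minimization

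### 2.1 Empirical risk minimization

Let $f=\frac1n\sum_{i=1}^nf_i$, and let $(b_t)$ be a deterministic sequence of positive integers.

**Assumption 1.**

(A1) Each $f_i\colon\mathbb R^d\to[0,\infty)$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

(A2) The mini-batch gradient $\nabla f_{B_t}$ is the average of $\nabla f_i$ over $b_t$ indices. All indices are drawn independently and uniformly.

Write $\mathbb E_t$ for the expectation given the draws before step $t$. The descent lemma and $f_i\ge0$ give $\|\nabla f_i\|^2\le2Lf_i$. Hence
$$
\sigma_t^2:=\mathbb E_t\|\nabla f_{B_t}(\theta_t)-\nabla f(\theta_t)\|^2\le\frac{2Lf(\theta_t)}{b_t}.\tag{1}
$$

### 2.2 Mini-batch NSHB and mini-batch SHB

The normalized stochastic heavy ball method (NSHB) starts from $m_{-1}=0$ and iterates
$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta m_t.\tag{2}
$$
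The stochastic heavy ball method (SHB) with learning rate $\alpha$ is the case $\eta=\alpha/(1-\beta)$, so all results apply to it. Throughout, $\beta\in[0,1)$ and $0<\eta L<2$.

Put $h=(1-\beta)\eta L$, and let $\mu$ be the positive solution of $\mu(1-\beta+\mu)=h(1+\mu)$. Define
$$
\rho=\frac\beta{1+\mu},\qquad a=\frac{\rho\mu}{1-\rho},\qquad\kappa_+=\frac{\mu^2}2\Big(1+\frac a{1+\mu}\Big).
$$
These definitions imply
$$
\mu(1-\rho)=h,\qquad1-a=\frac{1-\beta}{1-\rho}=\frac\mu{\eta L}\in(0,1].\tag{3}
$$

The second constant comes from the response to a single impulse. Let
$$
x_0=0,\quad x_1=h,\quad x_{k+1}=(1+\beta-h)x_k-\beta x_{k-1},\quad\ell_k=\frac{x_k-\rho x_{k-1}}{1-\rho}.\tag{4}
$$
Let $K$ be the first $k\ge1$ with $\ell_k\le2x_k$, which exists by Lemma A.3. Define $\kappa_-=\ell_K^2/2$.

**Proposition 2.1 (Size of the two constants).**

(i) $\mu^2/2\le\kappa_-\le\kappa_+<\mu^2$, and $\frac14\le\mu^2/(\eta L\min\{\eta L,1-\beta\})\le3$.

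(ii) If $\beta=0$, then $\kappa_-=\kappa_+=\eta^2L^2/2$.

(iii) If $\beta$ is fixed and $\eta L\to0$, then $\kappa_\pm\sim\eta^2L^2/2$.

(iv) If $\eta L$ is fixed and $\beta\to1$, then $\kappa_\pm\sim(1-\beta)\eta L$.

The proof is in Appendix A.5.

## 3 Mini-batch SGDM with Increasing Batch Sizes and No Variance Bound

### 3.1 General batch size scheduler

Define
$$
b_\star=\frac{2\eta L}{2-\eta L},\qquad D=\frac{\mu^2(2-\eta L)}{4\eta L},\qquad Q_t=\sum_{s<t}\frac{\kappa_+}{b_s-b_\star}.
$$
For $\eta\le1/L$, we have $b_\star\le2$.

**Theorem 3.1 (Upper bound for mini-batch NSHB).** *Suppose that Assumption 1 holds and $b_t>b_\star$ for all $t$. Then, for all $T\ge1$,*
$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{8Lf(\theta_0)}{\sum_{t=1}^Te^{-Q_t}}\left(\frac1D+\frac{\rho^2(1+Q_T)}{1-\rho}\right).
$$
*In particular, $\sum_t1/b_t<\infty$ implies $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|=O(1/\sqrt T)$.*

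The proof, given in Appendix A.2, has three steps.

1. We measure progress by the Moreau envelope of $f$ with parameter exactly $1/L$. Its curvature is at most $L/2$, which accounts for the improvement by a factor of two.
2. We evaluate the envelope at $(\theta_t-\rho\theta_{t-1})/(1-\rho)$ and at $\theta_t+\nabla f(\theta_t)/L$. A convex combination of the two resulting inequalities cancels the momentum cross term.
3. We bound the right-hand side of (1) using the resulting Lyapunov function, and sum with weights $e^{-Q_t}$.

### 3.2 Linear growth batch size scheduler

We say that a nondecreasing schedule has *slope* $c\in(0,\infty)$ if
$$
\text{[Linear Growth BS]}\qquad b_t=\Theta(t+1)\quad\text{and}\quad S_t:=\sum_{s<t}\frac1{b_s}\sim\frac{\log t}c.\tag{5}
$$
An example is $b_t=b_0+\lfloor ct\rfloor$. Section 3.4 gives a stagewise example.

**Theorem 3.2 (Lower bound for mini-batch NSHB with Linear Growth BS).** *Fix a schedule of slope $c$ and a number $\nu<\kappa_-/c-1$. There is a constant $C$ with the following property. For every $T$, there is a problem satisfying Assumption 1, with $n\ge b_T$ and $f(\theta_0)=1$, on which, with probability at least $0.99$,*
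$$
\|\nabla f(\theta_t)\|^2\ge\frac LC(t+1)^\nu\qquad\text{for all }t\le T.
$$

The construction, given in Appendix A.3, works as follows.

1. Each sample pushes a coordinate of its own up a ramp, and the coordinate stays near the top. One step thus adds about $\kappa_-f/b_t$ to the loss.
2. The higher loss lets later samples push harder without violating (A1). The loss therefore grows almost as fast as $t^{\kappa_-/c}$.
3. A small part of this gain pays for a steady descent in one further coordinate, which keeps the gradient large.

Let $W_T$ be the supremum of $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|$ over all problems satisfying Assumption 1 with $f(\theta_0)=1$. We always have $W_T\le\sqrt{2L}$. Under (5), $Q_T\sim(\kappa_+/c)\log T$, and the sum in the denominator of Theorem 3.1 is at least $Te^{-Q_T}$. This gives the following.

**Corollary 3.1 (Critical slope).** *For a schedule of slope $c$ with $b_0>b_\star$,*
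$$
T^{-\frac12(1-\kappa_-/c)_+-o(1)}\le W_T\le T^{-\frac12(1-\kappa_+/c)_++o(1)}.
$$
*Thus $W_T\to0$ if $c>\kappa_+$. Moreover, $\inf_TW_T>0$ if $c<\kappa_-$. For $\beta=0$, the two thresholds and the two exponents coincide.*

### 3.3 Slowly increasing batch size on a fixed problem

In Theorem 3.2, $n$ and $d$ depend on $T$. The next problem depends on neither the horizon nor the schedule.

**Theorem 3.3 (Divergence with two losses in the plane).** *Given $\eta$, $\beta$ and $L$, there are $c_0>0$ and two losses on $\mathbb R^2$ that satisfy (A1), have a coercive mean, and have the following property. For every nondecreasing schedule with $\limsup_tb_t/t<c_0$, there are an initial point and a constant $C$ such that*
$$
\mathbb P\big[f(\theta_t)\ge t/C\text{ for all }t\big]\ge0.99,
\qquad
\mathbb E\|\nabla f(\theta_t)\|\ge\frac1C\sqrt{\frac{t+1}{b_t}}\quad(t\ge0).
$$
*In particular, $\mathbb E\|\nabla f(\theta_t)\|\to\infty$ if $b_t=o(t)$.*

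The proof is in Appendix A.4. Sampling is with replacement, so $b_t$ may exceed two. Replicating both losses gives any even $n$ without changing the law of the iterates.

### 3.4 Setting of hyperparameter $\delta$ in Exponential Growth BS

The scheduler used by Kamo and Iiduka (2025) has batch size $b_0\delta^m$, rounded to an integer, in stage $m$. Let $b_0>b_\star$. If the stage lengths are bounded, Theorem 3.1 gives their $O(1/\sqrt T)$ rate for every $\delta>1$. Neither the variance bound nor their condition $\beta^2\delta>1$ is needed.

A condition linking $\beta$ and $\delta$ does become necessary when the stages lengthen. Suppose that stage $m$ lasts $\lceil\tau b_0\delta^m\rceil$ steps. Each stage adds $\tau+o(1)$ to $S_t$, so (5) holds with $c=(\log\delta)/\tau$. By Corollary 3.1,
$$
\delta>e^{\tau\kappa_+}\ \Longrightarrow\ W_T\to0,\qquad\delta<e^{\tau\kappa_-}\ \Longrightarrow\ \inf_TW_T>0.
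$$
As $\beta\to1$, both thresholds take the form $\beta^{(1+o(1))\tau\eta L}\delta=1$.

### 3.5 Comparison with previous results

Khaled and Richtárik (2023, Theorem 2) analyzed SGD under a condition that includes (1). Lei et al. (2020) used nonnegativity in a similar way, and Liu and Yuan (2022) treated SHB with decaying learning rates. These works give sufficient conditions. Theorem 3.2 shows that multiplicative growth of the loss really occurs for smooth finite sums.

Umeda and Iiduka (2025) studied growth schedules under bounded variance. Fazla et al. (2026) motivated batch growth by unbounded variance. Upadhyay et al. (2026) and Wu (2026) studied noise that grows with the distance from the initial point. We impose no separate noise model, so our lower bounds must generate their noise from nonnegative $L$-smooth losses.

Several of our tools come from earlier work. Davis and Drusvyatskiy (2019) used the Moreau envelope as a Lyapunov function, and Mai and Johansson (2020) did so with momentum. Our weighted summation follows Khaled and Richtárik. Drori and Shamir (2020) combined a descending coordinate with noise-driven plateaus in lower bounds for SGD with bounded variance. We add momentum, the feedback into the noise level, and the realization by individual losses. Lemma A.2 uses the convex-envelope extension formula of Azagra et al. (2018). The mechanism in Theorem 3.3 is a flashing ratchet (Reimann, 2002).

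## 4 Numerical Values

Table 2 evaluates the constants at $\eta L=1$, where $\kappa_+=(1-\beta)/(1+\sqrt{1-\beta})$. The values come from the formulas in Section 2.2. We did not run training experiments.

**Table 2.** Bounds on the critical slope at $\eta L=1$, rounded outward.

| $\beta$ | 0 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\kappa_-$ | 0.5 | 0.125 | 0.0622 | 0.00846 |
| $\kappa_+$ | 0.5 | 0.167 | 0.0760 | 0.00910 |

For example, take $b_t=3+\lfloor t/4\rfloor$. NSHB with $\beta=0.9$ has $W_T=O(T^{-1/3})$. For SGD with the same learning rate and schedule, $W_T$ stays bounded away from zero.

## 5 Conclusion

For smooth nonnegative losses, an increasing batch size can replace the variance bound, but it must grow at least linearly. The required slope is exactly $\eta^2L^2/2$ for SGD, and large momentum lowers it to about $(1-\beta)\eta L$. We have not determined the exact slope for a fixed $\beta>0$, where our bounds differ by a factor of less than two. The best constant $c_0$ for a fixed finite-dimensional problem also remains open.

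## Appendix A. Proofs of the Theorems

Replacing $(f_i,\eta)$ by $(f_i/L,\eta L)$ leaves the iterates unchanged, so we take $L=1$. With $\theta_{-1}=\theta_0$ and $G_t=\nabla f_{B_t}(\theta_t)$, (2) becomes
$$
\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-hG_t.\tag{6}
$$
For any sequence satisfying (6), put
$$
v_t=\frac{\theta_t-\theta_{t-1}}{1-\rho},\qquad z_t=\theta_{t-1}+v_t,\qquad u_t=z_t-\theta_t=\rho v_t.
$$
From $v_{t+1}=\beta v_t-\mu G_t$ and $\beta=\rho(1+\mu)$, we obtain
$$
z_{t+1}=z_t+\mu(u_t-G_t),\quad\theta_{t+1}=\rho\theta_t+(1-\rho)z_{t+1},\quad u_{t+1}=\rho u_t+\rho\mu(u_t-G_t).\tag{7}
$$

### A.1 Lemmas

**Lemma A.1.** *Let $f\ge0$ be $1$-smooth, and let $V(z)=\min_y\{f(y)+\frac12\|z-y\|^2\}$. For any minimizer $y$, put $\gamma=z-y$. Then:*

*(i) $\gamma=\nabla f(y)$ and $\|\gamma\|^2\le V(z)\le f(z)$.*

*(ii) $V(z+\Delta)\le V(z)+\langle\gamma,\Delta\rangle+\frac14\|\Delta\|^2$ for all $\Delta$.*

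*(iii) If $z=x+\nabla f(x)$, then $x$ is a minimizer.*

*Proof.* The function being minimized is convex and coercive. Its minimizers therefore exist and are exactly its stationary points. This gives (iii) and $\gamma=\nabla f(y)$. The rest of (i) follows from $f(y)\ge\frac12\|\gamma\|^2$ and the trial point $z$. For (ii), use the trial point $y+\Delta/2$ and the descent lemma. ∎

**Lemma A.2.** *Let $\tilde f$ be $1$-smooth, and suppose that $\mathcal G=\{\tilde f\ge\frac12\|\nabla\tilde f\|^2\}$ is nonempty. Then some nonnegative $1$-smooth function has the same values and gradients as $\tilde f$ on $\mathcal G$.*

*Proof.* For $y\in\mathcal G$, let
$$
q_y(x)=\tilde f(y)+\langle\nabla\tilde f(y),x-y\rangle+\tfrac12\|x-y\|^2.
$$
Then $q_y\ge\max\{0,\tilde f\}$. Let $\Psi$ be the largest convex function below all the functions $q_y+\frac12\|\cdot\|^2$, and put $F=\Psi-\frac12\|\cdot\|^2$.

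Both $\frac12\|\cdot\|^2$ and $\tilde f+\frac12\|\cdot\|^2$ are convex minorants, so $F\ge\max\{0,\tilde f\}$. For $y\in\mathcal G$, we also have $F(y)\le q_y(y)=\tilde f(y)$.

For fixed $\Delta$, the function $x\mapsto\frac12[\Psi(x+\Delta)+\Psi(x-\Delta)]-\|\Delta\|^2$ is another convex minorant, so it is at most $\Psi$. Together with convexity of $\Psi$, this gives
$$
|F(x+\Delta)+F(x-\Delta)-2F(x)|\le\|\Delta\|^2.
$$
Every mollification of $F$ is therefore $1$-smooth, and hence so is $F$. Finally, $F-\tilde f$ attains its minimum at each point of $\mathcal G$, so the gradients agree there. ∎

For $R>0$, define the ramp $\varphi_R$ by $\varphi_R(0)=0$ and $\varphi_R'(x)=(\min\{x,R-x\})_+$. It is nonnegative and $1$-smooth. Put $\Gamma_R=\varphi_R-\frac12(\varphi_R')^2\ge0$. For $x\ge R/2$, we have $\Gamma_R(x)=R^2/4-(R-x)_+^2$.

**Lemma A.3.** *The index $K$ is finite, and $\ell_K\ge\mu$. Let $y_0=0$ and $y_1=h\lambda$ with $\lambda\ell_K\ge R$, and let $(y_k)$ follow (6) with $G_k=\varphi_R'(y_k)$ for $k\ge1$. Then*
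$$
\Gamma_R(y_k)\ge(1-\rho^{2(k-K)})R^2/4\qquad(k>K).
$$

*Proof.* For the sequence (4), equation (7) reads
$$
\ell_{k+1}=\ell_k+\mu(\ell_k-2x_k),\qquad x_{k+1}=\rho x_k+(1-\rho)\ell_{k+1},\qquad\ell_1=\mu.
$$
Up to index $K$, the sequence $\ell_k$ therefore increases, and $0\le x_k\le\ell_k$. The recursion (4) is stable because $0<h<2(1+\beta)$. Hence $\ell_k\to0$, which forces $K<\infty$.

By scaling, take $\lambda=1$. Let $K'$ be the first index with $x_{K'}\ge R/2$. Then $K'\le K$, and $y_k=x_k$ for $k\le K'$. Moreover, $\ell_{K'}\ge R$. This follows from $\ell_{K'}>2x_{K'}$ if $K'<K$, and from the hypothesis if $K'=K$.

Let $z_k$ be the auxiliary sequence of $y_k$. At $k=K'$, we have
$$
y_k\ge R/2,\qquad z_k\ge\max\{y_k,R\}=y_k+\varphi_R'(y_k).
$$
By (7), these inequalities imply $z_{k+1}\ge z_k$, $y_k\le y_{k+1}\le z_{k+1}$, and $R-y_{k+1}\le\rho(R-y_k)$. They therefore persist, and $(R-y_k)_+\le\rho^{k-K}R/2$ for $k>K$. ∎

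### A.2 Proof of Theorem 3.1

Put $r=1+\mu$ and
$$
g_t=\nabla f(\theta_t),\quad\xi_t=G_t-g_t,\quad p_t=\theta_t+g_t,\quad e_t=z_t-p_t=u_t-g_t.
$$

**Step 1: the envelope at $z_t$.** Take $y$ and $\gamma$ from Lemma A.1 at $z_t$. Smoothness gives
$$
\|g_t-\gamma\|\le\|\theta_t-y\|=\|\gamma-u_t\|.
$$
Squaring yields $\langle\gamma,e_t\rangle\le\langle u_t,e_t\rangle-\frac12\|e_t\|^2$. Since $z_{t+1}-z_t=\mu(e_t-\xi_t)$, Lemma A.1(ii) gives
$$
\mathbb E_tV(z_{t+1})\le V(z_t)+\mu\rho\langle v_t,e_t\rangle-\Big(\frac\mu2-\frac{\mu^2}4\Big)\|e_t\|^2+\frac{\mu^2}4\sigma_t^2.\tag{8}
$$

**Step 2: the envelope at $p_t$.** Let $\zeta_t=z_t-p_{t-1}=v_t-g_{t-1}$, and define
$$
H_t=V(p_{t-1})+\langle g_{t-1},\zeta_t\rangle+\frac{1+1/r}4\|\zeta_t\|^2.
$$
Lemma A.1(ii)–(iii) at $p_{t-1}$ gives $H_t\ge V(z_t)$. Since $p_t-p_{t-1}=\zeta_t-e_t$, it also gives
$$
\begin{aligned}
V(p_t)&\le V(p_{t-1})+\langle g_{t-1},\zeta_t-e_t\rangle+\tfrac14\|\zeta_t-e_t\|^2\\
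&=V(p_{t-1})+\langle g_{t-1},\zeta_t\rangle-\langle v_t,e_t\rangle+\tfrac14\|\zeta_t+e_t\|^2\\
&\le H_t-\langle v_t,e_t\rangle+\tfrac{1+r}4\|e_t\|^2,
\end{aligned}
$$
where the last line is Young's inequality.

Insert $\zeta_{t+1}=re_t-\mu\xi_t$ and $g_t=\rho v_t-e_t$ into $H_{t+1}$. Using $r\rho=\beta$ and $(1+r)^2/4-r=\mu^2/4$, we get
$$
\mathbb E_tH_{t+1}\le H_t-(1-\beta)\langle v_t,e_t\rangle+\frac{\mu^2}4\|e_t\|^2+\frac{\mu^2(1+1/r)}4\sigma_t^2.\tag{9}
$$

**Step 3: the Lyapunov function.** Let $\Phi_t=(1-a)V(z_t)+aH_t$, so that $\Phi_t\ge V(z_t)\ge0$. Write $F_0=f(\theta_0)$. Since $\zeta_0=-g_0$, we have $H_0\le F_0$, and hence $\Phi_0\le F_0$.

By (3), $(1-a)\mu\rho=a(1-\beta)$ and $(1-a)\mu/2-\mu^2/4=D$. Combining (8) and (9) gives
$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-D\|e_t\|^2+\frac{\kappa_+}2\sigma_t^2.\tag{10}
$$
By Lemma A.1 and Young's inequality,
$$
f(\theta_t)\le V(p_t)\le\Big(\sqrt{V(z_t)}+\tfrac12\|e_t\|\Big)^2\le\frac{b_t}{b_t-b_\star}\Phi_t+\frac{b_t}{4b_\star}\|e_t\|^2.
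$$
Put $q_t=\kappa_+/(b_t-b_\star)$. Since $\kappa_+/(4b_\star)\le\mu^2/(4b_\star)=D/2$, inequality (1) yields
$$
\frac{\kappa_+}2\sigma_t^2\le q_t\Phi_t+\frac D2\|e_t\|^2.\tag{11}
$$

**Step 4: summation.** Let $\omega_t=e^{-Q_t}$. By (10) and (11),
$$
\omega_{t+1}\mathbb E\Phi_{t+1}\le\omega_t\mathbb E\Phi_t-\frac D2\omega_{t+1}\mathbb E\|e_t\|^2.
$$
Thus $\omega_t\mathbb E\Phi_t\le F_0$ and $\sum_{t<T}\omega_{t+1}\mathbb E\|e_t\|^2\le2F_0/D$. Using (11) again, together with $\kappa_+\ge\mu^2/2$, we obtain
$$
\mu^2\sum_{t<T}\omega_{t+1}\mathbb E\sigma_t^2\le4F_0(1+Q_T).
$$

By (7), $u_{t+1}=\rho u_t+(1-\rho)ae_t-\rho\mu\xi_t$. Convexity of the squared norm gives
$$
\mathbb E_t\|u_{t+1}\|^2\le\rho\|u_t\|^2+(1-\rho)\|e_t\|^2+\rho^2\mu^2\sigma_t^2.
$$
Multiply by $\omega_{t+1}$ and sum. Since $u_0=0$ and $\omega_t$ decreases,
$$
\sum_{t<T}\omega_{t+1}\mathbb E\|u_t\|^2\le\frac{2F_0}D+\frac{4\rho^2F_0(1+Q_T)}{1-\rho}.
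$$
The theorem follows from $\|g_t\|^2\le2\|u_t\|^2+2\|e_t\|^2$. ∎

### A.3 Proof of Theorem 3.2

We may assume $\nu>-1$. Choose $\kappa<\kappa_-$ with $\nu+1<\kappa/c<\nu+2$. The constants in Steps 1–4 do not depend on $T$ or $n$.

**Step 1: a descending coordinate.** Let $\gamma_t=(t+\tau)^{\nu/2}$, with $\tau\ge1$ so large that $|\gamma_{t+1}-\gamma_t|\le h\gamma_t/2$ for all $t$. Define
$$
w_{-1}=w_0=0,\qquad w_{t+1}=w_t+\beta(w_t-w_{t-1})+h\gamma_t.
$$
Then $h\gamma_t\le w_{t+1}-w_t=O(\gamma_t)$, and $w_t\to\infty$.

Let $\phi(0)=0$, and let $\phi'$ interpolate the values $\phi'(w_t)=-\gamma_t$ linearly, with $\phi'$ constant on $(-\infty,0]$. Then $\phi$ is $\frac12$-smooth, and for some $C_1$,
$$
\phi(w_t)-\tfrac12\gamma_t^2\ge-C_1(t+1)^{\nu+1}.\tag{12}
$$

**Step 2: time blocks.** Fix a small $\epsilon>0$ with $(1-\epsilon)^2\kappa_-\ge\kappa$. For $j\ge j_0$, where $j_0$ will be large, define
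$$
t_j=\lceil(1+\epsilon)^j\rceil,\quad k_j=\lceil\epsilon^2t_j\rceil,\quad I_j=[t_j+k_j,\,t_{j+1}-k_j),\quad s_j=b_{t_{j+1}}^{-2}\sum_{t\in I_j}b_t.
$$
Put $P_{j_0}=1$ and $P_{j+1}=(1+\kappa s_j)P_j$.

Since $s_j\le S_{t_{j+1}}-S_{t_j}$, we have, whatever the value of $j_0$,
$$
P_j\le e^{\kappa S_{t_j}}=o(t_j^{\nu+2}).\tag{13}
$$
For large $j$, (5) gives $S_{t_{j+1}}-S_{t_j}=O(\epsilon)$, and the times of the block outside $I_j$ contribute $O(\epsilon^2)$ to this difference. Monotonicity of $b_t$ and the inequality $x^{-2}\ge1-2\log x$ give
$$
\log(1+\kappa s_j)\ge\kappa(S_{t_{j+1}}-S_{t_j})-O(\epsilon^2)-O(\epsilon)\log\frac{b_{t_{j+1}}}{b_{t_j}}.
$$
The implied constants do not depend on $\epsilon$. Summing gives $\log P_j\ge(\kappa/c-O(\epsilon)-o(1))\log t_j$. For $\epsilon$ small enough, it follows that
$$
t_{j+1}^{\nu+1}=o(P_j).\tag{14}
$$

**Step 3: the losses.** Put $A_j=\sqrt{2(1-\epsilon)P_j}$ and $R_j=\ell_KA_j/b_{t_{j+1}}$. Let
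$$
\Lambda_j=\min\{w_{t_j+k_j}-w_{t_j},\ w_{t_{j+1}}-w_{t_{j+1}-k_j}\}.
$$
By Step 1, $\Lambda_j=\Omega(t_j^{1+\nu/2})$ for our fixed $\epsilon$. Hence $A_j/\Lambda_j\to0$ by (13).

Choose smooth functions $\chi_j\colon\mathbb R\to[0,1]$ that vanish outside $(w_{t_j},w_{t_{j+1}})$, equal one on $[w_{t_j+k_j},w_{t_{j+1}-k_j}]$, and satisfy $\chi_j'=O(\Lambda_j^{-1})$ and $\chi_j''=O(\Lambda_j^{-2})$.

Given $T$, take $J\ge j_0$ with $t_{J+1}>T$. The parameter $\theta$ consists of $w$ and of coordinates $y_{ij}$ for $1\le i\le n$ and $j_0\le j\le J$. Set $\theta_0=0$ and
$$
\tilde f_i(\theta)=C_0+\phi(w)-\sum_jA_j\Lambda_j\chi_j(w)\sin\frac{y_{ij}}{\Lambda_j}+\sum_{i'\ne i}\sum_j\varphi_{R_j}(y_{i'j}),
$$
where $C_0$ is chosen below.

At each point, at most one term of the first sum has a nonzero Hessian, and its norm is $O(A_j/\Lambda_j)$. Take $j_0$ so large that, for all $j\ge j_0$, this norm is at most $\frac12$, $k_j>K$, and $\rho^{2(k_j-K)}\le\epsilon$. Each ramp acts on a separate coordinate, so $\tilde f_i$ is $1$-smooth.

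**Step 4: the trajectory.** Let $\mathcal E$ be the event that no index is drawn twice before step $T$. Consider the run on the $\tilde f_i$ under $\mathcal E$. Call $i$ *fresh* at time $t$ if it was not drawn before step $t$.

By induction, the $w$-coordinate of $\theta_t$ is $w_t$, and the coordinates $y_{ij}$ of a fresh index have never moved. Indeed, a fresh index has $\partial_w\tilde f_i=-\gamma_t$, and $\varphi_R'(0)=0$.

If $i$ is drawn at a time $t\in I_j$, then $y_{ij}$ moves to $hA_j/b_t$. Afterwards it follows the deterministic recursion on $\varphi_{R_j}$. Lemma A.3 applies with $\lambda=A_j/b_t$. From time $t_{j+1}$ on, the sum of $\Gamma_{R_j}(y_{ij})$ over the indices drawn in $I_j$ is therefore at least
$$
(1-\epsilon)\frac{R_j^2}4\sum_{t\in I_j}b_t=(1-\epsilon)^2\kappa_-s_jP_j\ge P_{j+1}-P_j.
$$
All other values of $\Gamma$ are nonnegative. For $t\le T$ in $[t_j,t_{j+1})$ and fresh $i$, (12) now gives
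$$
\begin{aligned}
\tilde f_i(\theta_t)-\tfrac12\|\nabla\tilde f_i(\theta_t)\|^2
&\ge C_0-C_1t_{j+1}^{\nu+1}-\tfrac12A_j^2+P_j-1\\
&=C_0-1-C_1t_{j+1}^{\nu+1}+\epsilon P_j.
\end{aligned}
$$
By (14), one constant $C_0$ makes this nonnegative for all $j$. By (12), we can enlarge $C_0$ to cover $t<t_{j_0}$ as well.

**Step 5: conclusion.** Let $f_i\ge0$ be obtained from $\tilde f_i$ by Lemma A.2. By Step 4, the two functions agree to first order at $\theta_t$ whenever $i$ is fresh. Hence the two runs coincide on $\mathcal E$, and $f(\theta_0)=C_0$.

Let $N=\sum_{t<T}b_t$, so that $\mathbb P[\mathcal E]\ge1-N^2/n$. On $\mathcal E$, all but at most $N$ indices have $\partial_wf_i(\theta_t)=-\gamma_t$. The others satisfy $|\partial_wf_i(\theta_t)|\le\gamma_0+\|\theta_t\|$, and $\|\theta_t\|$ does not depend on $n$.

For $n$ large enough, we therefore have $n\ge b_T$, $\mathbb P[\mathcal E]\ge0.99$, and $\|\nabla f(\theta_t)\|\ge\gamma_t/2$ on $\mathcal E$ for all $t\le T$. The rescaling $f_i\mapsto s^2f_i(\cdot/s)$ preserves smoothness and normalizes the initial loss, with $s$ independent of $T$. ∎

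### A.4 Proof of Theorem 3.3

**Step 1: the losses.** Write $\theta=(x,w)$. Let $P_0\ge0$ be smooth and $4$-periodic, with $P_0'=-1$ on $[0,3]$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to zero for $x\le-1$ and to one for $x\ge1$. Put
$$
P(x,w)=\chi(x)P_0(w)+(1-\chi(x))P_0(w-2).
$$
For an even integer $k$, we have $\partial_wP=-1$ on the strip $k\le w\le k+1$. The same holds on $k\le w\le k+3$ if $(-1)^{k/2}x\ge1$.

Define $d_0=0$, $d_1=h$, and $d_{k+1}=(1+\beta-h/4)d_k-\beta d_{k-1}$. This recursion is stable, so $|d_k|=O(\lambda^k)$ for some $\lambda\in(0,1)$, and $\sum_kd_k=4$. Put $B=\sum_k(1+k)|d_k|$.

Choose a smooth, compactly supported $\psi$ with $\psi(s)=s$ on $[-B,B]$, $|\psi'|\le1$, and $|\psi''|\le1$. With $A(w)=\epsilon_2(w^2+R^2)^{1/4}$, define
$$
f_\pm(x,w)=\frac{x^2+A(w)^2}8\pm\frac{A(w)^2}4\psi\Big(\frac x{A(w)}\Big)+\epsilon_1P(x,w).
$$
Then $f_\pm\ge(|x|-A)^2/8\ge0$, and their mean is coercive. We choose the constants in the following order.

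- Take $\epsilon_1$ so small that the gradient and Hessian of $\epsilon_1P$ have norm at most $\frac14$, and that the bounds at the start of Step 2 hold.
- The $w$-derivative of the first two terms is $O(|AA'|)=O(\epsilon_2^2)$, uniformly in $R$. Take $\epsilon_2$ so that it is at most $\epsilon_1/2$ in absolute value.
- The Hessian of the first two terms has $xx$-entry in $[0,\frac12]$. Its other entries are $O(|A'|+A'^2+|AA''|)$ and tend to zero uniformly as $R\to\infty$. Take $R$ so that $f_\pm$ are $1$-smooth, $A\ge1$, and $|A'|\le1$.

Start at $(0,w_0)$, where $w_0\in4\mathbb N+\frac12$ will be large.

**Step 2: the ratchet.** Let $\hat w_t=w_t+\frac\beta{1-\beta}(w_t-w_{t-1})$. Then $\hat w_{t+1}=\hat w_t-\eta\,\partial_wf_{B_t}(\theta_t)$. Since $\partial_wf_\pm=O(\epsilon_1)$, a small $\epsilon_1$ makes each of $|w_{t+1}-w_t|$, $|\hat w_t-w_t|$ and $|\hat w_{t+1}-\hat w_t|$ at most $\frac1{10}$.

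Whenever $\partial_wP(\theta_t)=-1$, the value $\hat w_t$ increases by at least $\eta\epsilon_1/2$. For every even $k$, we obtain two facts.

(a) Once $\hat w_t\ge k+\frac12$, this inequality holds forever.

(b) If, after that time, $(-1)^{k/2}x_t\ge1$ for $N\ge4/(\eta\epsilon_1)$ consecutive steps, then $\hat w$ reaches $k+\frac52$.

**Step 3: the noisy coordinate.** Put $A_t=A(w_t)$. Let $Z_t$ be the sum of the signs drawn at step $t$, divided by $\sqrt{b_t}$. The $Z_t$ are independent and symmetric, with $\mathbb EZ_t^2=1$ and $\mathbb EZ_t^4\le3$. By Hölder's inequality, $\mathbb E|Z_t|\ge\frac12$.

Solving (6) for $x$ gives $x_t=-\sum_{s<t}d_{t-s}\iota_s$, where $\iota_s=\partial_xf_{B_s}(\theta_s)-x_s/4$. Since $|\iota_s|\le A_s\le(1+t-s)A_t$, we have $|x_t|\le BA_t$. The iterates thus stay in the region where $\psi$ is linear, and
$$
x_t=-\sum_{s<t}d_{t-s}\Big(\frac{A_sZ_s}{4\sqrt{b_s}}+\epsilon_1\partial_xP(\theta_s)\Big).\tag{15}
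$$

**Step 4: successful windows.** Choose $\epsilon$ small, then $N\ge4/(\eta\epsilon_1)$ large, and then $\epsilon'>0$ with $e^{4N\epsilon'}\le1+\epsilon$ and $e^{\epsilon'}\le\lambda^{-1/2}$. These choices depend only on $\eta$ and $\beta$.

Call $t$ *regular* if $b_t\le e^{\epsilon'(t-s)}b_s$ for all $s\le t$. The running minimum of $\log b_t-\epsilon't$ decreases only at regular times, and by at most $\epsilon'$ each time. Hence at most $(\log b_T)/\epsilon'=O(\log T)$ times up to $T$ are irregular.

Let $Y_t=\sum_{s<t}\lambda^{(t-s)/2}|Z_s|$. By the strong law of large numbers, almost surely
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}Y_t\le M:=\frac1{1-\sqrt\lambda}.
$$
Divide time into windows $[t,t+4N)$, where $t$ is a multiple of $4N$. Call a window *eligible* if $t+4N$ is regular and $Y_t\le8NM$. Almost surely, the eligible windows have lower density at least $\frac12$.

Set $v=1$ if $b_t\to\infty$, and $v=\sqrt b$ if $b_t$ is eventually equal to $b$. Call an eligible window *successful* if $-Z_s\in[v,(1+\epsilon)v]$ throughout its first half and $Z_s\in[v,(1+\epsilon)v]$ throughout its second half.

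This pattern is independent of the past. For all late windows, it has probability at least some $p_0>0$. If $b_t\to\infty$, the central limit theorem lets us take $p_0$ independent of the schedule.

Let $\mathcal N(I)$ be the number of successful windows among the first $I$. The strong law for bounded martingale differences gives $\liminf_I\mathcal N(I)/I\ge p_0/2$ almost surely. Hence there is a constant $I_0$ such that, with probability at least $0.99$,
$$
\mathcal N(I)\ge p_0I/4-I_0\qquad\text{for all }I\ge0.\tag{16}
$$
This event does not depend on $w_0$.

**Step 5: a successful window advances the ratchet.** Consider a successful window starting at $t$. Suppose that $U:=A_t/\sqrt{b_{t+4N}}\ge\Lambda$, where $\Lambda\ge\max\{4N/\epsilon,64/h\}$ is a large constant depending only on $\eta$ and $\beta$.

Regularity and $|A_s-A_t|\le|s-t|$ give $A_s/\sqrt{b_s}=U(1+O(\epsilon))$ inside the window. For $s<t$, they give $A_s/\sqrt{b_s}=O(U\lambda^{-(t-s)/2})$.

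Apply (15) at a time in the second quarter of the window. The last $N$ noise terms contribute $Uv(1+O(\epsilon+\lambda^N))$. The earlier noise terms contribute $O(U\lambda^N(v+Y_t))=O(UvN\lambda^N)$. The terms involving $P$ contribute $O(1)$. With $\epsilon$ small and $N,\Lambda$ large, we obtain $x\ge U/2-O(1)\ge1$.

In the same way, $x\le-1$ throughout the fourth quarter. By (a) and (b), a window that starts with $\hat w\ge k+\frac12$, for even $k$, ends with $\hat w\ge k+\frac52$.

**Step 6: conclusion.** Put $c_0=\epsilon_2^2p_0/(8N\Lambda^2)$, using the value of $p_0$ for unbounded schedules. If $\limsup_t b_t/t<c_0$, then for all large $w_0$,
$$
\epsilon_2^2\big(w_0-1-2I_0+p_0I/2\big)\ge\Lambda^2b_{4N(I+1)}\qquad(I\ge0).\tag{17}
$$
For a bounded schedule, (17) holds for large $w_0$ with that schedule's own $p_0$.

On the event (16), we claim that $\hat w_{4NI}\ge w_0+2\mathcal N(I)$ for all $I$. This is clear for $I=0$. If it holds for $I$, then (a) and $A(w)^2\ge\epsilon_2^2w$ show that $A_t^2$ is at least the left-hand side of (17) throughout the window starting at $4NI$. Step 5 applies if that window is successful, and (a) applies otherwise. The claim follows by induction.

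Consequently, on (16), we have $A_t^2\ge\Lambda^2b_t$ and $A_t^2\ge(t+1)/C$ for all $t$, with a deterministic constant $C$. Since $f(\theta_t)\ge A_t^2/8$, this proves the first assertion.

By (15) and the symmetry of $Z_t$, we have $\mathbb E_t|x_{t+1}|\ge hA_t/(8\sqrt{b_t})$. Also, $\|\nabla f\|\ge|x|/4-\frac14$ and $\mathbb EA_t\ge\Lambda\sqrt{b_t}/2$. Therefore
$$
\mathbb E\|\nabla f(\theta_{t+1})\|\ge\frac{h\,\mathbb EA_t}{32\sqrt{b_t}}-\frac14\ge\frac{h\,\mathbb EA_t}{64\sqrt{b_t}}.
$$
Finally, $\mathbb EA_t\ge0.99\sqrt{(t+1)/C}$, the schedule is nondecreasing, and $\|\nabla f(\theta_0)\|\ge\epsilon_1/2$. Enlarging $C$ proves the second assertion. ∎

### A.5 Proof of Proposition 2.1

(i) Lemma A.3 gives $\kappa_-\ge\mu^2/2$, and $a<1$ gives $\kappa_+<\mu^2$. If $\kappa_->\kappa_+$, a schedule with slope between them would make Theorems 3.1 and 3.2 contradict each other. Their proofs do not use this proposition.

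By (3), $\mu\le\eta<2$, so $h\le\mu(1-\beta)+\mu^2\le3h$. Hence $\mu^2\le\min\{\eta^2,3h\}$. Moreover, either $\mu\ge\eta/2$ or $\mu^2\ge h/2$. These are the stated bounds.

(ii) If $\beta=0$, then $\rho=a=0$, $K=1$, and $\ell_1=\mu=\eta$.

(iii) As $\eta\to0$, we have $\mu\to0$, $a\to0$, and $\mu/\eta=1-a\to1$. The claim follows from (i) and the definition of $\kappa_+$.

(iv) As $\beta\to1$, the equation for $\mu$ gives $\mu^2\sim h$. Hence $a\to1$ and $\kappa_+\sim h$.

For the sequence (4), put $u_k=\ell_k-x_k$. By (7),
$$
x_{k+1}=x_k+(1-\rho)\big(u_k+\mu(u_k-x_k)\big),\qquad u_{k+1}=\beta u_k-\rho\mu x_k,
$$
with $(x_1,u_1)=\mu(1-\rho,\rho)$. Since $1-\beta=O(\mu^2)$ and $1-\rho=\mu+O(\mu^2)$, this map differs by $O(\mu^2)$ from a rotation through the angle $\mu$. Uniformly for $k\mu\le1$,
$$
(x_k,u_k)=\mu(\sin k\mu,\cos k\mu)+O(\mu^2).
$$
The index $K$ is the first with $u_k\le x_k$. Hence $K\mu\to\pi/4$ and $\ell_K\sim\sqrt2\,\mu$, which gives $\kappa_-\sim h$. ∎
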